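\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\S{\mathcal S}
\def\F{\mathcal F}
\def\La{\Lambda}
\def\d{\mathrm d}
\def\veps{\varepsilon}
\def\dist{\operatorname{dist}}
\def\TV{\operatorname{TV}}

\begin{document}

\title{The cost of controlling a diffusion through its switching rates: two critical H\"older exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a regime-switching diffusion controlled through the jump rates of its Markov chain. The rates are at most $M$. The policy sees only the time and the current state of the chain, and is $\alpha$-H\"older in time, $0\le\alpha<1$. We determine how fast the optimal cost approaches, as $M\to\infty$, the cost of choosing the regime directly in open loop. We assume smooth data, free choice of the transitions and of the initial state of the chain, and a piecewise Lipschitz optimal direct control. The lower bounds also require a singular arc with quadratic growth. For every fixed finite state space the gap is $M^{-\max\{1,\,4/(3+3\alpha)\}+o(1)}$. If arbitrarily many memory states may be added, the gap has exact order $M^{-\max\{1,\,4/(2+3\alpha)\}}$. Thus the averaging exponent $1$ is exceeded precisely when $\alpha<1/3$ in the first case, and when $\alpha<2/3$ in the second.
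\end{abstract}

\section{Introduction}

In a continuous-time Markov decision process (CTMDP), the decision-maker chooses the rates at which the state changes. Shao and Zhao \cite{SZ} coupled such a process to a diffusion whose coefficients depend on the chain, and studied the existence of optimal $\psi$-relaxed controls. These controls are limited in three ways: the rates are bounded, the policy is a function of time and of the present state of the chain, and its dependence on time has a prescribed modulus of continuity $\psi$.

It is observed in \cite[Section 3]{SZ} that this differs from acting directly on the coefficients, since a change of action has no effect until the chain jumps. We ask how large the difference is, and how it depends on the three limitations.

Averaging gives a first answer. When a fixed generator is multiplied by $M$, the diffusion converges to an averaged one, with weak error of order $1/M$. See \cite{YZ} for the general theory, and Sun and Xie \cite{SX} for the order and its optimality. Switching at Poisson times is studied by Liang and Wei \cite{LW}, and rates in the intensity follow from Reisinger and Zhang \cite{RZ}; there the controller observes the diffusion and pays for switching. In statistical physics, Barato and Seifert \cite{BS} showed that time-dependent rates can overcome precision limits valid for constant rates. Variance bounds of Cram\'er--Rao type for driven chains appear in \cite{KS}. To our knowledge, none of these works gives the best rate over policies of a given time regularity, or its dependence on memory.

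To be more precise, consider
\begin{equation}\label{sde}
\d X_t=b(X_t,\theta_t)\d t+\sigma(X_t,\theta_t)\d B_t,\qquad
J=\E\Big[\int_0^Tf(t,X_t,\theta_t)\d t+g(X_T)\Big].
\end{equation}
The regime $\theta_t$ is the first coordinate of a controlled chain $\La_t$ on $E\times\{1,\dots,k\}$, with $E$ finite. The second coordinate is memory. The controller may select the initial state of the chain and any transitions, at total rate at most $M$, subject to the modulus $\psi(r)=r^\alpha$. Let $V_k$ be the optimal cost, let $V_\infty=\inf_kV_k$, and let $V_*$ be the optimal cost of choosing a mixture of regimes directly as a function of time. Put
\begin{equation}\label{gamma}
\gamma_1=\max\Big\{1,\frac4{3+3\alpha}\Big\},\qquad
\gamma_\infty=\max\Big\{1,\frac4{2+3\alpha}\Big\},\qquad 0\le\alpha<1 .
\end{equation}
Suppose that the data are smooth, and that the direct problem has a piecewise Lipschitz solution containing a singular arc with quadratic growth. Theorem \ref{main} then gives
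\[
V_k-V_*=M^{-\gamma_1+o(1)}\ \text{ for each fixed }k,\qquad
V_\infty-V_*\asymp M^{-\gamma_\infty}.
\]
Without a modulus ($\alpha=0$) the exponents are $4/3$ and $2$. The $o(1)$ occurs only in the lower bound for $\alpha\le1/3$; we do not know whether it can be removed there.

The exponents have a simple heuristic explanation. Alternating between regimes with period $h$ costs $h^2$. If each switch has an uncorrected timing error $\delta$, these errors add a variance $\delta^2/h$, so one takes $\delta=h^{3/2}$. Without memory, a switch must be \emph{completed} within time $\delta$, which requires $M\psi(\delta)\ge1/\delta$. With memory it may take time $h$, provided that its instant is \emph{recorded} to precision $\delta$. This only requires $M\psi(\delta)\ge1/h$.

Our contribution has two parts. The first is a pair of lower bounds valid for all policies. The harder one shows that no fixed amount of memory improves the exponent. It combines the steepest increase theorem for phase-type densities \cite{OC,Yao} with an induction on time scales. The second is the construction of policies attaining both exponents, for nonlinear equations in which the drift and the diffusion coefficient both switch.

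The paper is organized as follows. Section 2 proves the lower bounds for CTMDPs without an environment. Section 3 treats the random environment.

\section{Tracking bounds for CTMDPs}

In this section we bound the accuracy with which an additive functional of a controlled chain can follow a given curve.

\subsection{Formulation and assumptions}

Fix $T>0$ and $0\le\alpha<1$, and let $M\ge1$. For a finite state space $\S$ we take the action set $U=\S$, realized as the vertices of a regular simplex with unit edges. The Wasserstein distance $W_1$ is then the total variation distance. The action $u$ moves the chain to the state $u$ at rate $M$.

\begin{definition}\label{def}
A $\psi$-relaxed control, with $\psi(r)=r^\alpha$, consists of an initial law on $\S$ and a measurable family of probability measures $\nu_t(\cdot|i)$ on $U$ such that
\[
W_1\big(\nu_t(\cdot|i),\nu_s(\cdot|i)\big)\le|t-s|^\alpha .
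\]
The controlled chain has rates $q_{ij}(t)=M\nu_t(j|i)$, $j\ne i$. For $\alpha=0$ every measurable Markov policy is allowed.
\end{definition}

For rate matrices put $\|Q-Q'\|=\sup_i\sum_{j\ne i}|q_{ij}-q'_{ij}|$. In the rest of this section, $(\La_t)$ is any chain on a countable space $\S$, with measurable rates $Q_t$ and any initial law. We use the following hypotheses.

\begin{itemize}
\item[(H1)] $\sum_{j\ne i}q_{ij}(t)\le M$ and $\|Q_t-Q_s\|\le2M|t-s|^\alpha$ for all $i,s,t$.
\item[(H2)] $\xi:\S\to[-1,1]$ is a function, $v:[0,T]\to[-1,1]$ is continuous, and $|\xi(i)-v(t)|\ge\kappa$ for all $i,t$, where $0<\kappa<1$.
\end{itemize}

\begin{remark}\label{adm}
Every $\psi$-relaxed control satisfies \textup{(H1)}. Conversely, rates on a finite space that satisfy \textup{(H1)} with $M$ in place of $2M$ come from a $\psi$-relaxed control. Up to a constant factor in $M$, \textup{(H1)} also covers general action sets as in \cite{SZ}, with rates $Mq(i,\cdot\,;u)$, when $q$ is bounded and uniformly Lipschitz in $u$ for the total variation norm.
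\end{remark}

The tracking error is
\[
\mathcal E=\E\inf_{y\in\R}\int_0^T|Y_t-y|^2\d t,\qquad
Y_t=\int_0^t\big(\xi(\La_s)-v(s)\big)\d s .
\]
For an interval $I=[s,t]$ let $A_I=\int_I\xi(\La_r)\d r$ and $\xi_I=A_I/|I|$, and let $v_I$ be the average of $v$ over $I$. Let $e_I(i,j)$ be the mean of $A_I$ for the chain started at $(s,i)$ and conditioned on $\La_t=j$, with the value $0$ if this event is null. Put
\[
D(I)=\E\,|A_I-e_I(\La_s,\La_t)|^2 .
\]
Write $D(I|i)$ for the same quantity when $\La_s=i$, so that $D(I)=\E D(I|\La_s)$. Given the states at the points of a partition, the pieces of the path are independent. Since further conditioning reduces the expected conditional variance,
\begin{equation}\label{super}
\sum_lD(I_l)\le D(I)\le\operatorname{Var}A_I
\quad\text{for nonoverlapping intervals }I_l\subset I .
\end{equation}

We shall often use the basic coupling. If two jump processes have the same initial law, and their possibly path-dependent rates differ by at most $R$ in the above norm, they can be made to agree for a time $u$ outside an event of probability at most $uR$.

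\subsection{Lower bounds for the tracking error}

\begin{theorem}\label{low}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{itemize}
\item[\textup{(i)}] $\mathcal E\ge cM^{-\gamma_\infty}$, where $c>0$ depends only on $T,\kappa,\alpha$.
\item[\textup{(ii)}] If $|\S|\le n$ and $\veps>0$, then
$\mathcal E\ge c\min\{M^{-1},M^{-4/(3+3\alpha)-\veps}\}$,
where $c>0$ depends only on $T,\kappa,\alpha,n,\veps$.
\end{itemize}
\end{theorem}

Before the proof we establish two propositions. They show that, on a finite space, the integral of $\xi(\La_t)$ is nearly linear wherever $D$ is small.

We use the steepest increase theorem, proposed by O'Cinneide \cite{OC} and proved in general by Yao \cite{Yao}; see also \cite{HHHT}. It states that \emph{if $\varphi$ is the density of the absorption time of a homogeneous chain with $n$ transient states, then $\varphi(t)/t^{n-1}$ is nonincreasing}.

Apply this to an irreducible generator $Q$ on $n$ states, killed at a small rate in the state $j$. Divide by that rate and let it tend to zero. It follows that $t^{1-n}P_t(i,j)$ is nonincreasing, where $P_t=e^{tQ}$. By continuity this holds for every generator. In particular $QP_t\le(n-1)t^{-1}P_t$ entrywise. The rows of $QP_t$ sum to zero, so
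\begin{equation}\label{yao}
P_t\le(t/s)^{n-1}P_s\quad(0<s\le t),\qquad
\|QP_ty\|_\infty\le\frac{2n}t\|y\|_\infty .
\end{equation}

\begin{proposition}\label{short}
Let $|\S|\le n$ and $|\xi|\le1$. Let $I$ have length $u$, and suppose that $\|Q_t-Q_s\|\le R$ on $I$. Divide $I$ into $2^p$ equal intervals and choose one of them, $I'$, uniformly and independently of the chain. Then
\[
\E|\xi_{I'}-\xi_I|\le C_n\big(2^pu^{-2}D(I)+uR\big)^{1/8}.
\]
\end{proposition}

\begin{proof}
First consider a homogeneous chain on $[0,1]$, and write $A_t=A_{[0,t]}$. We claim that if $|y|\le1$ and $\E|A_1-y(\La_1)|^2\le\vartheta^8$, then
\begin{equation}\label{hom}
\E|A_1-2A_{1/2}|\le C_n\vartheta .
\end{equation}
We may assume $0<\vartheta\le1/4$. Put
\[
h(t,\cdot)=\int_0^{1-t}P_r\xi\,\d r-P_{1-t}y,\qquad \phi=-\partial_th .
\]
Both $H_t=A_t+h(t,\La_t)$ and $\phi(t,\La_t)$ are martingales, and $H_1=A_1-y(\La_1)$. Thus $\Xi=\sup_t|H_t|$ satisfies $\|\Xi\|_2\le2\vartheta^4$. By \eqref{yao}, $|\partial_t^2h|\le C\vartheta^{-2}$ on $[0,1-\vartheta]$.

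Let $s=\vartheta$, $t=1-\vartheta$ and $r=\vartheta^3$. By \eqref{yao}, the law of $\La_s$ is at most $2^{n-1}$ times that of $\La_{s-r}$. Homogeneity therefore gives
\[
\E\big|A_t-A_s+h(t-r,\La_t)-h(s-r,\La_s)\big|^2
\le2^{n-1}\E|H_{t-r}-H_{s-r}|^2\le C\vartheta^8 .
\]
Subtract $H_t-H_s$, apply Taylor's formula and divide by $r$. With $\phi_*=\phi(s,\La_s)$, we obtain $\|\phi(t,\La_t)-\phi_*\|_2\le C\vartheta$. By Doob's inequality,
\[
\Phi=\sup_{s\le t'\le t}|\phi(t',\La_{t'})-\phi_*|\quad\text{satisfies}\quad\E\Phi\le C\vartheta .
\]
For $s\le t_0\le t'\le\min\{t_0+r,t\}$, Taylor's formula also gives
\[
\big|A_{t'}-(t'-t_0)\phi_*+h(t_0,\La_{t'})\big|\le\Xi+r\Phi+Cr\vartheta .
\]
So the continuous function $t'\mapsto A_{t'}-(t'-t_0)\phi_*$ stays within this distance of a set of at most $n$ points. Its oscillation is then at most $2n(\Xi+r\Phi+Cr\vartheta)$. Summing over at most $2/r$ intervals, the oscillation of $A_{t'}-t'\phi_*$ on $[s,t]$ has mean at most $C\vartheta$. As $s+t=1$, this bounds $\E|A_s+A_t-2A_{1/2}|$. Since $|A_1-A_t-A_s|\le2\vartheta$, \eqref{hom} follows.

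Return to the given chain and condition on its state $i$ at the left end of $I$. Couple it with the chain whose rates are frozen there, rescale $I$ to $[0,1]$, and take $y=e_I(i,\cdot)/u$. For the frozen chain we may take $\vartheta^8=u^{-2}D(I|i)+4uR$. Coupling back and using Jensen's inequality proves the case $p=1$.

For general $p$, apply this case along the dyadic ancestors of $I'$. By \eqref{super}, the ancestor in generation $l$ has $D\le2^{-l}D(I)$ on average. It therefore contributes at most $C(2^lu^{-2}D(I)+2^{-l}uR)^{1/8}$. Sum over $0\le l<p$.
\end{proof}

The next proposition concerns intervals that are too long for the rates to be frozen.

\begin{proposition}\label{long}
Let $n\ge1$ and $m\ge0$ be integers, and let $\kappa,\veps\in(0,1)$. There is a constant $C$, depending only on these numbers, with the following property. Let $K\ge2$ and $1\le L\le K^m$ be integers. Suppose that $|\S|\le n$, $|\xi|\le1$, and
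\[
\|Q_t-Q_s\|\le K^{-25}\max\{1,|t-s|\}\quad\text{on }[0,L+1].
\]
Then the averages $x_l=\xi_{[l,l+1]}$ satisfy
\begin{equation}\label{rigid}
\p(|x_L-x_0|>\kappa)\le C\big(K^{-3+\veps}+K^{21}D([0,L+1])\big).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $m$ and the inequality
\begin{equation}\label{lin}
z^{1/8}\le K^{-3}+K^{21}z,\qquad z\ge0 .
\end{equation}
The case $m=0$ follows from Proposition \ref{short} on $[0,2]$.

Let $m\ge1$, $\ell=K^{m-1}$ and $D=D([0,L+1])$. The induction hypothesis handles the remainder of $L$ modulo $\ell$. After halving $\kappa$, we may thus assume that $L=J\ell$ with $1\le J\le K$. Consider the blocks $B_j=[j\ell,(j+1)\ell+1]$, $0\le j<J$. Nonadjacent blocks do not overlap, so $\sum_jD(B_j)\le2D$. Choose $\vartheta\in(0,1/2]$ with $n^2\le\vartheta^{-\veps/2}$, and put $\kappa'=\kappa\vartheta/(32n^2)$.

\textbf{Step 1.} We find a finite set of possible slopes. Choose $u=2^{-p}\in(1/(2\ell),1/\ell]$. Let $Z$ be the set of conditional means of $\xi_{[0,u]}$, given both endpoints, for the homogeneous chain with rates $Q_0$. Then $|Z|\le n^2$.

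On any interval $I'\subset[0,L+1]$ of length $u$, our chain can be coupled with that homogeneous chain with failure probability at most $2K^{-24}$. A conditional mean minimizes the mean square error, so using the coupling twice gives
\[
\E\dist(\xi_{I'},Z)^2\le u^{-2}D(I')+16K^{-24}.
\]
Average over the dyadic subintervals of $[l,l+1]$ of length $u$. By Proposition \ref{short}, \eqref{super} and \eqref{lin},
\begin{equation}\label{slope}
\E\dist(x_l,Z)\le C\big(K^{-3}+K^{21}\ell\,D([l,l+1])\big).
\end{equation}
This holds for any law of $\La_l$, with the same set $Z$.

\textbf{Step 2.} Call $B_j$ \emph{good} if $x_{j\ell}$, $x_{(j+1)\ell}$ and $\xi_{[j\ell,(j+1)\ell]}$ all lie within $4\kappa'$ of a single point of $Z$, and \emph{bad} otherwise. We claim that
\begin{equation}\label{bad}
\p(B_j\text{ bad}\,|\,\F_{j\ell})\le\pi+\beta D(B_j|\La_{j\ell}),
\qquad \pi=CK^{-3+\veps/2},\quad\beta=CK^{21},
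\end{equation}
where $(\F_t)$ is the filtration of the chain.

Start the chain at time $j\ell$ from a given state. By \eqref{super}, some $l^*\in[j\ell,(j+1)\ell)$ has $\ell D([l^*,l^*+1])\le D(B_j)$. The block is good unless one of the following occurs:
\begin{itemize}
\item $\dist(x_{l^*},Z)>\kappa'$;
\item $|x_l-x_{l^*}|>\kappa'$ for $l=j\ell$ or $l=(j+1)\ell$;
\item $|x_l-x_{l^*}|>\kappa'$ for more than a fraction $\kappa'$ of the integers $l\in[j\ell,(j+1)\ell)$.
\end{itemize}
Now \eqref{slope}, the induction hypothesis with parameters $\kappa',\veps/2$, and Markov's inequality prove \eqref{bad}.

The event that a block of index at most $j-2$ is bad belongs to $\F_{j\ell}$ and has probability at most $K\pi+2\beta D$. Multiply \eqref{bad} by its indicator, take expectations and sum over $j$. This gives
\begin{equation}\label{two}
\begin{split}
\p(\text{two nonadjacent blocks are bad})
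&\le K\pi(K\pi+2\beta D)+2\beta D\\
&\le C(K^{-3}+K^{21}D).
\end{split}
\end{equation}

\textbf{Step 3.} We show that a single change of slope can occur at only a few places. Let $\Omega_0$ be the event that
\[
|A_I-e_I(\La_{j_1\ell},\La_{j_2\ell})|\le\ell
\quad\text{for all }I=[j_1\ell,j_2\ell],\ 0\le j_1<j_2\le J .
\]
By Chebyshev's inequality, $\p(\Omega_0^c)\le K^2D$.

The set $Z+[-4\kappa',4\kappa']$ has at most $n^2$ components, each of length at most $\kappa\vartheta/4$. Along consecutive good blocks, all the averages in the definition of goodness lie in one component. Hence $|x_L-x_0|>\kappa$ forces a bad block.

Let $E_j$ be the set of paths in $\Omega_0$ for which $|x_L-x_0|>\kappa$, the block $B_j$ is bad, and all blocks except $B_j,B_{j+1}$ are good. We claim that at most $CK^{\veps/2}$ of these sets are nonempty.

Discard the indices $0,J-2,J-1$. For each remaining nonempty $E_j$ choose a path $\omega_j\in E_j$. Classify the indices by the components containing $x_0(\omega_j)$ and $x_L(\omega_j)$. There are at most $n^4$ classes. Fix one class $\mathcal T$, and let $c_1,c_2$ be the values of $x_0,x_L$ on one of its paths, so that $|c_1-c_2|>\kappa$. For $j\in\mathcal T\cap[j_1,j_2]$,
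\[
\big|\ell^{-1}A_{[j_1\ell,j_2\ell]}(\omega_j)-(j-j_1)c_1-(j_2-j)c_2\big|
\le\tfrac14\kappa\vartheta(j_2-j_1)+4 .
\]
Suppose that $j,j'\in\mathcal T\cap[j_1,j_2]$, and that $\omega_j,\omega_{j'}$ agree at both times $j_1\ell$ and $j_2\ell$. Since both paths belong to $\Omega_0$,
\[
\kappa|j-j'|\le\tfrac12\kappa\vartheta(j_2-j_1)+10 .
\]
There are at most $n^2$ pairs of endpoint states. So, whenever $j_2-j_1\ge20/(\kappa\vartheta)$, the set $\mathcal T\cap[j_1,j_2]$ is covered by $n^2$ intervals of length at most $\vartheta(j_2-j_1)$. Iterating at most $\lceil\log K/\log(1/\vartheta)\rceil$ times gives $|\mathcal T|\le CK^{\veps/2}$, which proves the claim.

By \eqref{bad}, $\sum_j\p(E_j)\le CK^{\veps/2}\pi+2\beta D$. Adding \eqref{two} and $\p(\Omega_0^c)$ proves \eqref{rigid}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{low}.}

\textbf{Step 1.} We select a window. By \eqref{super}, $D([T/4,3T/4])\le\E|Y_t-Y_s|^2$ for $s\le T/4$ and $t\ge3T/4$. Averaging over $s,t$ gives $D([T/4,3T/4])\le C\mathcal E$. For $0<w\le T/8$ we thus have
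\[
\int_{T/4}^{T/2}D([t,t+2w])\d t\le Cw\mathcal E,\qquad
\int_{T/4}^{T/2}\E|Y_{t+w}-Y_t|^2\d t\le4\mathcal E .
\]
Choose $t$ by Markov's inequality and translate it to $0$. Then $I=[0,w]$ satisfies
\begin{equation}\label{window}
\E|\xi_I-v_I|^2\le C\mathcal E/w^2,\qquad D([0,2w])\le Cw\mathcal E .
\end{equation}
Since $v_I$ is a value of $v$, the sets $\S_\pm=\{i:\pm(\xi(i)-v_I)\ge\kappa\}$ partition $\S$.

\textbf{Step 2.} We prove (i) by a random change of time. The argument is related to the Cram\'er--Rao proofs in \cite{KS}. Take $w=a_0M^{-\gamma_\infty/2}$ with $a_0$ small, and $\delta=w^{3/2}$. Then
\begin{equation}\label{small}
Mw^2\le a_0,\qquad Mw\delta^\alpha\le a_0 .
\end{equation}
Suppose that $\mathcal E\le aw^2$, with $a$ small. By \eqref{window}, the event $G=\{|\xi_I-v_I|\le\kappa/2\}$ has probability at least $1/2$. On $G$, the chain spends a time at least $\kappa w/8$ in each of $\S_\pm$ during $I$. Put $\eta=8\delta/(\kappa w)$, and define delayed paths by
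\[
\Delta^\pm_t=\min\Big\{\delta,\ \eta\int_0^t\mathbf 1_{\S_\pm}(\La_s)\d s\Big\},
\qquad \La^\pm_{t+\Delta^\pm_t}=\La_t .
\]
On $G$, the paths $\La^+$ and $\La^-$ have the same endpoints on $\tilde I=[0,w+\delta]$, while their integrals $A_{\tilde I}$ differ by at least $2\kappa\delta$. So one of them belongs to
\[
\Gamma=\{\omega:|A_{\tilde I}(\omega)-e_{\tilde I}(\omega_0,\omega_{w+\delta})|\ge\kappa\delta\}.
\]
Suppose, for instance, that $\p(\La^+\in\Gamma)\ge1/4$.

The process $\La^+$ has path-dependent rates $\chi_tq_{ij}(t-\hat\Delta_t)$, where
\[
\hat\Delta_t=\min\Big\{\delta,\ \frac\eta{1+\eta}\int_0^t\mathbf 1_{\S_+}(\La^+_s)\d s\Big\},
\qquad \chi_t=1-\frac{\d\hat\Delta_t}{\d t},\qquad |1-\chi_t|\le\eta .
\]
Here the derivative is taken from the left. Let $\p'$ be the law on $\tilde I$ with rates $\chi_tq_{ij}(t)$, for the same path functional $\chi$ and the same initial law. By coupling and \eqref{small}, $\p'(\Gamma)\ge1/4-4a_0\ge1/8$.

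Write $q_t$ for the total jump rate from the current state under $\p$. Then
\[
\frac{\d\p'}{\d\p}=\prod_{\text{jumps}}\chi_t\cdot\exp\int_{\tilde I}(1-\chi_t)q_t\,\d t .
\]
Its square equals the analogous density for $\chi^2$, multiplied by $\exp\int_{\tilde I}(1-\chi_t)^2q_t\,\d t$. Its second moment is therefore at most
\[
\exp(2wM\eta^2)\le\exp(128a_0/\kappa^2)\le2 .
\]
The Cauchy--Schwarz inequality gives $\p(\Gamma)\ge1/128$. Hence
\[
\kappa^2\delta^2/128\le D(\tilde I)\le Cw\mathcal E\le Ca\delta^2,
\]
which is impossible for small $a$. This proves (i).

\textbf{Step 3.} We prove (ii). With $K_0$ large, let
\[
K=\lceil K_0M^{\veps/49}\rceil,\qquad u=M^{-1/(1+\alpha)}K^{-26},\qquad
w=u\lfloor u^{-1/3}K^{-7}\rfloor .
\]
The number inside the floor exceeds $1$, so
\[
K^{21}w^3\le u^2,\qquad w^2\ge\tfrac14M^{-4/(3+3\alpha)}K^{-49}.
\]
Also $w/u\le K^m$ with $m=\lceil49/\veps\rceil+26$. When time is measured in units of $u$, (H1) implies the rate condition of Proposition \ref{long}. The constants below do not depend on $K_0$.

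Suppose that $\mathcal E\le a\min\{M^{-1},w^2\}$. Divide $I$ into intervals of length $u$ and choose one, $I'$, uniformly. Apply Proposition \ref{long}, with parameters $\kappa/8$ and $1/2$, to each pair of these intervals. By \eqref{window},
\[
\E|\xi_{I'}-\xi_I|\le\frac\kappa8+C\big(K^{-2}+K^{21}u^{-2}D(I)\big)
\le\frac\kappa8+C(K^{-2}+a).
\]
Let $p\ge0$ be the least integer with $2^{-p}u\le1/(2M)$. Choose uniformly a dyadic subinterval $I''$ of $I'$ of this length. On average $D(I')\le Cau/M$, and $2^p\le4Mu$ if $p>0$. Proposition \ref{short} gives
\[
\E|\xi_{I''}-\xi_{I'}|\le C(a+K^{-25})^{1/8},
\]
which is trivial if $p=0$. With probability at least $1/2$ the chain does not jump in $I''$, and then $|\xi_{I''}-v_I|\ge\kappa$. Combining these estimates with \eqref{window},
\[
\frac\kappa2\le\E|\xi_{I''}-v_I|
\le\frac\kappa8+C\big(\sqrt a+a+K^{-2}+(a+K^{-25})^{1/8}\big).
\]
This is impossible for large $K_0$ and small $a$. The proof is complete. \qed

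\section{Approximation rates for CTMDPs in a random environment}

We now consider \eqref{sde} in $\R^d$, with $X_0$ fixed and $E=\{1,\dots,N\}$. The chain on $\S=E\times\{1,\dots,k\}$ is controlled as in Definition \ref{def} and is independent of the Brownian motion. Let $V_k=V_k(M,\alpha)$ be the infimum of $J$, and let $V_\infty=\inf_kV_k$. Ignoring the memory shows that $V_k\le V_1$.

\begin{definition}
A \emph{schedule} is a measurable map $a$ from $[0,T]$ to the probability vectors in $\R^N$. Let $X^a$ solve, with the same initial point,
\[
\d X^a_t=\sum_ia^i_t\,b(X^a_t,i)\d t+\sum_i\sqrt{a^i_t}\,\sigma(X^a_t,i)\d B^i_t,
\]
where the $B^i$ are independent Brownian motions. The direct control problem is
\[
V_*=\inf_aF(a),\qquad
F(a)=\E\Big[\int_0^T\sum_ia^i_tf(t,X^a_t,i)\d t+g(X^a_T)\Big].
\]
\end{definition}

The generator of $X^a$ is $\sum_ia^i_tL_i$, where $L_i$ is the generator in regime $i$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors. Conditioning on the chain gives
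\begin{equation}\label{cond}
J=\E F(\mathbf e_{\theta_\cdot})\ge V_* .
\end{equation}
We use the following hypotheses.

\begin{itemize}
\item[(H3)] $b$ and $\sigma$ are smooth in $x$, with bounded derivatives of every positive order. The functions $f$ and $g$ are smooth, and they and all their derivatives have polynomial growth in $x$, uniformly in $t$.
\item[(H4)] $F$ has a minimizer $a^*$ that is Lipschitz on each interval of a finite partition of $[0,T]$.
\item[(H5)] There are a nondegenerate compact interval $I_0\subset[0,T]$, a vector $\xi\in[-1,1]^N$ and $c_0>0$ with the following properties. On $I_0$, the function $\xi\cdot a^*_t$ is continuous and avoids the values $\xi_1,\dots,\xi_N$. For every schedule $a$,
\[
F(a)-V_*\ge c_0\int_{I_0}\Big|\int_0^t\xi\cdot(a_s-a^*_s)\d s\Big|^2\d t .
\]
\end{itemize}

\begin{remark}
Hypothesis \textup{(H5)} is what we mean by a singular arc with quadratic growth. Suppose that $d=1$, $b(x,i)=\xi_i$, $\sigma$ is constant, $f=f(t,x)$ is uniformly convex in $x$, and $g$ is convex. Then $F$ is uniformly convex in $\int_0^\cdot\xi\cdot a_s\,\d s\in L^2$, so the growth inequality holds at any minimizer. For example, \textup{(H3)--(H5)} hold for $\xi=(1,-1)$, $f=x^2$, $g=0$ and $X_0=0$, with $a^*=(1/2,1/2)$. Some mixing of regimes must be assumed in a lower bound: if one constant regime is optimal, then $V_1=V_*$.
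\end{remark}

Our second main result is the following.

\begin{theorem}\label{main}
Assume \textup{(H3)} and \textup{(H4)}. Let $0\le\alpha<1$, and define $\gamma_1,\gamma_\infty$ by \eqref{gamma}. There is a constant $C$ such that, for all $M\ge1$ and $k\ge1$,
\[
0\le V_k-V_*\le CM^{-\gamma_1},\qquad 0\le V_\infty-V_*\le CM^{-\gamma_\infty}.
\]
If \textup{(H5)} also holds, then for every $k\ge1$ and $\veps>0$,
\[
V_k-V_*\ge c_{k,\veps}M^{-\gamma_1-\veps},\qquad
V_\infty-V_*\ge cM^{-\gamma_\infty},
\]
with positive constants independent of $M$. For $\alpha>1/3$ one may take $\veps=0$.
\end{theorem}

We first compare the costs of two schedules. The proof is a version of Goh's transformation \cite{Goh}, applied to the law of the diffusion.

\begin{proposition}\label{exp}
Assume \textup{(H3)}. For schedules $a,p$ put
\[
w_t=\int_0^t(a_s-p_s)\d s,\qquad \mathbb W_t=\int_0^tw_s\otimes\d w_s .
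\]
The following hold with $C$ independent of the schedules.
\begin{itemize}
\item[\textup{(a)}] $|F(a)-F(p)|\le C\big(|w_T|+\int_0^T|w_t|\d t\big)$.
\item[\textup{(b)}] There is a Lipschitz function $\varphi:[0,T]\to\R^N$, depending on $p$ but not on $a$, such that
$\big|F(a)-F(p)-\int_0^T\varphi\cdot\d w\big|\le C\|a-p\|_{L^1}^2$.
\item[\textup{(c)}] If $a$ is random and $\E a_t=p_t$ for all $t$, then $|\E F(a)-F(p)|\le C\sup_t|\E\mathbb W_t|$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u(t,x)$ be the remaining cost under $p$, and put $\Phi_i=L_iu+f(\cdot,\cdot,i)$. By differentiability of the solution in its initial point \cite[Chapter 2]{Kry}, $u$ and all its spatial derivatives have polynomial growth, uniformly in $t$ and $p$. Moreover $\partial_tu=-\sum_ip^i_t\Phi_i$ in integrated form.

Let $\mu^a_t$ be the law of $X^a_t$, and put $\varphi^a_i(t)=\mu^a_t(\Phi_i(t,\cdot))$. It\^o's formula gives
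\[
F(a)-F(p)=\int_0^T\varphi^a\cdot\d w,\qquad
\dot\varphi^a_i=\mu^a_t\Big(\partial_t\Phi_i+\sum_ja^j_tL_j\Phi_i\Big).
\]
Both $\varphi^a$ and its derivative are bounded. Integration by parts proves (a).

Apply (a) with horizon $t$, no running cost, and terminal cost $\phi$ equal to $\Phi_i$, $\partial_t\Phi_i$ or $L_j\Phi_i$ at time $t$. This gives $|\mu^a_t(\phi)-\mu^p_t(\phi)|\le C\omega_t$, where $\omega_t=|w_t|+\int_0^t|w_s|\d s$. Put $\varphi=\varphi^p$ and $G_{ij}(t)=\mu^p_t(L_j\Phi_i)$. Then
\[
|\varphi^a-\varphi|\le C\omega,\qquad
|\dot\varphi^a-\dot\varphi-G\dot w|\le C\omega .
\]
Integrating $\int(\varphi^a-\varphi)\cdot\d w$ by parts yields
\[
F(a)-F(p)=\int_0^T\varphi\cdot\d w-\sum_{i,j}\int_0^TG_{ij}\,\d\mathbb W^{ij}
+O\Big(|w_T|^2+\int_0^T|w_t|^2\d t\Big).
\]
This proves (b). For (c), take expectations. The first term vanishes. The matrix $G$ is deterministic, bounded and uniformly Lipschitz, so the second term can be integrated by parts. For the remainder use $|w_t|^2=2\operatorname{tr}\mathbb W_t$.
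\end{proof}

We need two elementary constructions.

\emph{Refreshing.} At rate $r(t)$, redraw the regime from a probability vector $\beta_t$. Thus $q_{ij}(t)=r(t)\beta^j_t$, and the law $p_t$ of $\theta_t$ solves $\dot p=r(\beta-p)$. For $s\le t$, the covariance matrix of $\mathbf e_{\theta_s}$ and $\mathbf e_{\theta_t}$ is $e^{-\int_s^tr}(\operatorname{diag}p_s-p_s\otimes p_s)$. Proposition \ref{exp}(c) gives
\begin{equation}\label{refresh}
|J-F(p)|\le C\iint_{0<s<t<T}e^{-\int_s^tr}\,(1-|p_s|^2)\,\d s\,\d t .
\end{equation}

\emph{Smoothing.} Let the schedule $a$ have finite total variation $\TV(a)$. Extend it to an even, $2T$-periodic function. For $\lambda>0$ put
\begin{equation}\label{smooth}
\beta_t=\int_0^\infty\lambda e^{-\lambda s}a_{t+s}\d s,\qquad
p_t=\int_\R\frac\lambda2e^{-\lambda|s|}a_{t+s}\d s .
\end{equation}
Then $\dot p=\lambda(\beta-p)$, $|\dot\beta|\le2\lambda$ and $\ddot p=\lambda^2(p-a)$. By symmetry $\dot p_0=\dot p_T=0$, so $\int_0^t(p-a)=\lambda^{-2}\dot p_t$. Convolution does not increase variation, and a translation by $s$ changes $a$ by at most $2|s|\TV(a)$ in $L^1$ of a period. With Proposition \ref{exp}(a), we obtain
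\begin{equation}\label{smooth2}
|F(p)-F(a)|\le C\lambda^{-2}\TV(a),\qquad \|p-a\|_{L^1}\le C\lambda^{-1}\TV(a).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}.}
Since $F$ is bounded, it suffices to prove the upper bounds for large $M$. We check admissibility by Remark \ref{adm}.

\textbf{Step 1.} We prove $V_1-V_*\le C/M$. Take $a^*$ right-continuous. Let $\rho(t)$ be the distance from $t$ to the endpoints of the partition in (H4). Use the refreshing chain with
\[
r=cM\rho^\alpha,\qquad\beta=a^*,\qquad p_0=a^*_0 .
\]
The function $\rho^\alpha a^*$ is $\alpha$-H\"older, so the chain is admissible for small $c$.

Since $\rho$ is the distance to a finite set, $\int_s^tr\ge c'(t-s)r(t)$ for some $c'>0$. Let $S_t$ be the last refreshing time before $t$, or $0$ if there is none. As $\alpha<1$,
\begin{equation}\label{age}
\int_0^T\E(t-S_t)\d t=\iint_{s<t}e^{-\int_s^tr}\d s\,\d t
\le C\int_0^T\frac{\d t}{r(t)}\le\frac CM .
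\end{equation}
Thus $|J-F(p)|\le C/M$ by \eqref{refresh}. Also $p_t=\E a^*_{S_t}$, so
\[
|p_t-a^*_t|\le C\,\E(t-S_t)+2e^{-c''M\rho(t)^{1+\alpha}},
\qquad \|p-a^*\|_{L^1}\le CM^{-1/2}.
\]

Apply Proposition \ref{exp}(b) with reference schedule $a^*$. Convex variations and optimality give $\varphi(t)\cdot a^*_t=\min_i\varphi_i(t)$ almost everywhere, hence on $[0,T)$ by right-continuity. Since $\varphi$ is Lipschitz,
\[
\varphi(t)\cdot(a^*_s-a^*_t)\le C|t-s| .
\]
By \eqref{age}, $\int_0^T\varphi\cdot(p-a^*)\d t\le C/M$. It follows that $F(p)-V_*\le C/M$.

\textbf{Step 2.} We construct a process that corrects its own timing errors. Its gradient-dependent rates are modelled on those of the zig-zag process \cite{BFR}.

Let $0<h\le1$ and $0\le\delta\le h^{3/2}$. Define $\beta,p$ by \eqref{smooth} with $a=a^*$ and $\lambda=3/h$. Then $F(p)\le V_*+Ch^2$. On $\R^N$ put
\[
\Psi(z)=\sqrt{1+|z|^2/h^2},
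\]
and let $\varrho$ be the probability density proportional to $e^{-\Psi}$. We have $|\nabla\Psi|\le h^{-1}$ and $|\nabla^2\Psi|\le Ch^{-2}$.

Define a Markov kernel $\mathsf K$ as follows. For $\delta=0$ it is the identity. For $\delta>0$, let $\chi_\delta$ be a standard smooth even mollifier supported in the ball of radius $\delta$. From $z$, draw $y$ with density $\chi_\delta(y-z)$, and then draw $z'$ with density proportional to $\varrho(z')\chi_\delta(y-z')$. This is a Gibbs sampling step, so it preserves $\varrho$. On a ball of radius $\delta$, the density $\varrho$ varies by a factor $1+O(\delta/h)$. Consequently
\begin{equation}\label{kernel}
|z'-z|\le2\delta,\qquad |\E(z'-z)|\le\frac{C\delta^2}h,\qquad
\int\big(|\nabla_z\mathsf K|+|\nabla_{z'}\mathsf K|\big)\d z'\le\frac C\delta .
\end{equation}

Let $(\theta_t,Z_t)$ start with law $p_0\otimes\varrho$. Between jumps, $\dot Z_t=\mathbf e_{\theta_t}-p_t$. From $(i,z)$ the process jumps at rate
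\[
r_t(i,z)=\lambda+(\mathbf e_i-p_t)\cdot\nabla\Psi(z)\in[1/h,5/h],
\]
to a point with law $\beta_t\otimes\mathsf K(z,\cdot)$.

The law at time $t$ is exactly $p_t\otimes\varrho$. Indeed, $\sum_ip^i_tr_t(i,z)=\lambda$, so for this density the forward equation reads
\[
\dot p^i\varrho+p^i(\mathbf e_i-p)\cdot\nabla\varrho
=-r_t(i,\cdot)p^i\varrho+\lambda\beta^i\varrho .
\]
This reduces to $\dot p=\lambda(\beta-p)$, and the solution is unique because the rates are bounded.

Let $\Sigma_t$ be the sum of the jumps of $Z$ up to time $t$. By \eqref{kernel}, it is the sum of a martingale with second moment at most $C\delta^2/h\le Ch^2$ and a drift of speed at most $C\delta^2/h^2\le Ch$. Therefore
\[
w_t=\int_0^t(\mathbf e_{\theta_s}-p_s)\d s=Z_t-Z_0-\Sigma_t
\quad\text{satisfies}\quad \E|w_t|^2\le Ch^2 .
\]
Since $Z_s$ and $\theta_s$ are independent, $\E\int_0^tZ_s\otimes\d w_s=0$. Integration by parts gives
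\[
\E\mathbb W_t=-\E\big[(Z_0+\Sigma_t)\otimes w_t\big]+\E\int_0^t\d\Sigma_s\otimes w_s=O(h^2),
\]
because only the drift of $\Sigma$ contributes to the last expectation. Let $\mathcal N$ be the number of jumps. By Proposition \ref{exp}(c),
\begin{equation}\label{zig}
\E F(\mathbf e_{\theta_\cdot})\le V_*+Ch^2,\qquad \E\mathcal N\le5T/h .
\end{equation}

\textbf{Step 3.} We prove $V_\infty-V_*\le CM^{-4/(2+3\alpha)}$. Take $\delta=h^{3/2}$ in Step 2. The variable
\[
\zeta_t=Z_t-t\,\mathbf e_{\theta_t}+\int_0^tp_s\d s
\]
is constant between jumps. So $(\theta_t,\zeta_t)$ is a pure jump process. Its rate density from $(i,\zeta)$ to $(j,\zeta')$ is
\[
r_t(i,z)\,\beta^j_t\,\mathsf K(z,z'),\qquad
z=\zeta+t\mathbf e_i-\int_0^tp_s\d s,\quad z'=\zeta'+t\mathbf e_j-\int_0^tp_s\d s .
\]
This measure has mass at most $5/h$. By \eqref{kernel}, it is Lipschitz in $(t,\zeta)$ for the total variation norm, with constant $C/(h\delta)$. Its change between times $s$ and $t$ is therefore at most
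\[
Ch^{-1}\min\{1,|t-s|/\delta\}\le Ch^{-(2+3\alpha)/2}|t-s|^\alpha .
\]
The bounds of Remark \ref{adm} hold for $h=C'M^{-2/(2+3\alpha)}$ with $C'$ large.

It remains to make the memory finite. Let $\Pi:\R^N\to\R^N$ be measurable with finite range, and satisfy $|\Pi(\zeta)-\zeta|\le\eta$ for $|\zeta|\le1/\eta$. In the state $(i,\zeta)$, use the rates belonging to $(i,\Pi(\zeta))$. Then $(\theta_t,\Pi(\zeta_t))$ is a finite Markov chain whose rates satisfy the same bounds. The modified and original processes can be coupled with failure probability at most
\[
\frac{C\eta}{h\delta}+\p\Big(\sup_{t\le T}|\zeta_t|>1/\eta\Big),
\]
which tends to $0$ with $\eta$. Since $F$ is bounded, \eqref{zig} gives $V_\infty-V_*\le Ch^2$.

\textbf{Step 4.} We prove $V_1-V_*\le CM^{-4/(3+3\alpha)}$. Take $\delta=0$ in Step 2. By \eqref{zig},
\[
\E\big[F(\mathbf e_{\theta_\cdot})-V_*+h^3\mathcal N\big]\le Ch^2 .
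\]
Since $F\ge V_*$, some deterministic schedule $a$ with values among the unit vectors satisfies
\[
F(a)\le V_*+Ch^2,\qquad \TV(a)\le C/h .
\]
Apply \eqref{smooth} to this schedule with $\lambda=h^{-3/2}$. Use the refreshing chain with constant rate $\lambda$, target $\beta$ and initial law $p_0$. Since $|a_t|=1$, we have $1-|p_t|^2\le2|p_t-a_t|$. By \eqref{refresh} and \eqref{smooth2},
\[
J\le F(a)+C\lambda^{-2}\TV(a)\le V_*+Ch^2 .
\]
The total rate is at most $\lambda$, and
\[
\|Q_t-Q_s\|\le C\lambda\min\{1,\lambda|t-s|\}\le C\lambda^{1+\alpha}|t-s|^\alpha .
\]
So the chain is admissible for $h=C'M^{-2/(3+3\alpha)}$ with $C'$ large. Steps 1, 3 and 4, together with \eqref{cond}, prove the first assertion.

\textbf{Step 5.} Assume (H5). On $I_0$, take $v(t)=\xi\cdot a^*_t$, and regard $\xi$ as a function on $\S$ through the regime coordinate. By compactness, (H2) holds with $\kappa$ independent of $k$ and $M$. By \eqref{cond} and (H5), every $\psi$-relaxed control satisfies
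\[
J-V_*\ge c_0\,\mathcal E,
\]
where $\mathcal E$ is its tracking error on $I_0$. Theorem \ref{low}(i) gives the lower bound for $V_\infty$, since its constant does not depend on $k$. Theorem \ref{low}(ii), with $n=Nk$, gives the bound for $V_k$. If $\alpha>1/3$, choose $\veps<1-4/(3+3\alpha)$ in that theorem to obtain $V_k-V_*\ge c_k/M$. The proof is complete. \qed

\end{document}
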